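# One Stale Step Can Reverse the Implicit Bias of Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) drifts toward flat minimizers at the price of two sequential gradients per step. AsyncSAM and SAMPa compute these gradients in parallel by using an outdated perturbation direction. We show that their gradient-norm guarantees cannot be extended to flatness, or even to boundedness of the iterates.

For every learning rate and every $K>1$, we construct a smooth Polyak–Łojasiewicz loss on $\mathbb R^3$ with a line of minimizers. Take normalized perturbations of sufficiently small radius $r$, exact ascent gradients, and independent descent noise that has a density and norm at most $r^3$. From every initialization in a prescribed bounded set, SAM ends within $O(\sqrt r)$ of the flattest minimizer. AsyncSAM with one stale step, and SAMPa, almost surely diverge along the line, where both nonzero Hessian eigenvalues approach $K$ times their minimum.

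The cause is a rotating wave, created by the delay, that advances like a screw when the Hessian eigenvectors turn. From an open set of initializations, the divergence extends to every fixed staleness, and to one stale step with heavy-ball momentum. With momentum, one loss works for all small learning rates.

**Keywords:** Sharpness-Aware Minimization, Stale Perturbation, Implicit Bias

## 1 Introduction

Sharpness-Aware Minimization [2] evaluates each gradient after a short step uphill. Near a manifold of minimizers, this produces a slow drift that lowers the largest Hessian eigenvalue [3, 4]. The ascent gradient must be computed first, which doubles the time per step.

Jo et al. [1] remove this dependency with AsyncSAM, which takes the ascent direction from the previous iterate. They observe that consecutive SGD gradients are well aligned, and they expect AsyncSAM to reach the same flat minimum as SAM. In their gradient-norm bound, the effect of staleness vanishes asymptotically. SAMPa [5] parallelizes SAM through an auxiliary sequence and also has a gradient-norm guarantee. Neither analysis says which minimizer is selected.

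In this paper, we show that no general guarantee of flatness is possible for either method. On one three-dimensional loss, SAM approaches the flattest minimizer, while both parallel methods travel forever toward sharper ones. Their training loss stays $O(r^2)$ during this motion.

The example rests on two observations. First, a stale perturbation makes the iterate circle around a nearly round valley, whereas SAM bounces across it. Second, if the cross-section is slightly elliptical, the orbit is tilted relative to the axes of the ellipse. When these axes turn along the valley, the tilt produces a thrust whose sign is set by the sense of rotation. We compute this thrust and prove that the rotation arises from arbitrary bounded initializations. Table 1 summarizes the results.

**Table 1.** Behavior on the constructed losses, for small $r$ and under Assumption 2.

| Method | Outcome | Initializations covered |
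|---|---|---|
| SAM | ends near the flattest minimizer | all in a given bounded set |
| AsyncSAM with staleness 1; SAMPa | diverges toward sharper minimizers | all in that set, almost surely under independent noise with a density |
| AsyncSAM with any fixed staleness | diverges toward sharper minimizers | an open set |
| AsyncSAM with staleness 1 and momentum | diverges toward sharper minimizers, for all small learning rates on one loss | an open set |

## 2 Related Work

**Problem Statement** – We study the iteration

$$
\begin{aligned}
p_t&=w_t-\nu\eta\nabla L(p_{t-1}),\qquad u_t=\nabla L(p_t)/\|\nabla L(p_t)\|,\\
w_{t+1}&=w_t+\mu(w_t-w_{t-1})-\eta\big(\nabla L(w_t+ru_{t-\tau})+\xi_t\big).
\end{aligned}\tag{1}
$$

Here $\eta$ is the learning rate, $r$ the radius, $\tau$ the staleness and $\xi_t$ the descent noise. If $\nabla L(p_t)=0$, we let $u_t$ be the first coordinate vector. An initialization is a history $(p_{-\tau},\dots,p_0)$. SAM is the case $\tau=\mu=\nu=0$. We consider three stale methods.

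- **(A)** AsyncSAM: $\tau\ge1$ and $\mu=\nu=0$.
- **(M)** AsyncSAM with momentum: $\tau=1$, $0<\mu<1$ and $\nu=0$.
- **(P)** SAMPa in its basic form: $\tau=1$, $\mu=0$ and $\nu=1$.

The perturbation is normalized, as in the algorithms of [1, 5]. The proofs in [1] treat the unnormalized perturbation.

**Implicit Bias of SAM** – Bartlett, Long and Bousquet [3] prove that SAM on a convex quadratic generically approaches a two-cycle along the top eigenvector. We use their potential function for the SAM side of our comparison. Wen, Ma and Li [4] show that, for small learning rate and radius and under an eigengap, full-batch SAM tracks the gradient flow of the top eigenvalue along the minimizers. Both results use the current gradient.

**Lower Bounds for SAM** – Si and Yun [6] show that a constant radius can prevent convergence to optima, and Adly and Le [7] study stationarity floors. These limit optimization accuracy. We know of no published theorem on which minimizer AsyncSAM or SAMPa selects.

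**Rotation and Drift** – Li, Wang and Arora [8] express the drift of SGD along minimizers through third derivatives and the noise covariance. Their "$k$-phase motor" uses a designed covariance to produce perpetual motion, and it is the closest precedent for our twisted valley. In our example, the algorithm generates the required fluctuations deterministically. That delayed attraction can cause spontaneous rotation is known from the microswimmers of Wang et al. [9]. The averaging, root-continuation and invariant-cone techniques below are standard.

## 3 Method

We first define the loss and describe the rotating wave. We then compute the drift and state the divergence theorem. All proofs are in the Appendix.

### 3.1 A Twisted Valley

Write $w=(x,s)\in\mathbb C\times\mathbb R^m$, identifying $\mathbb C$ with $\mathbb R^2$. For $0<\epsilon\le1/10$, put

$$
L_0(x,s)=\tfrac12h(s)\langle x,M_{q(s)}x\rangle,\qquad M_qx=x+q\bar x,\qquad q(s)=\epsilon\,\mathrm e^{i\psi(s)/\epsilon^2}.
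$$

The nonzero Hessian eigenvalues at $(0,s)$ are $(1\pm\epsilon)h(s)$. Thus $h$ sets the sharpness, while $\psi$ only turns the eigenvectors. The gradient is

$$
\nabla_xL_0=hM_qx,\qquad \nabla_sL_0=\tfrac12\langle x,M_qx\rangle\nabla h+\frac{h}{2\epsilon^2}\operatorname{Im}(\bar qx^2)\nabla\psi.\tag{2}
$$

**Assumption 1.** (Valley): The functions $h,\psi$ are smooth, each of their derivatives of positive order is bounded, and $0<h_-\le h\le h_+$.

**Assumption 2.** (Gradient Oracle): The ascent gradient is exact, as in (1), and $\|\xi_t\|\le r^3$.

Constants in $O(\cdot)$ may depend on the method, $h$ and $\psi$. Those in $O_\epsilon(\cdot)$ may also depend on $\epsilon$. None depends on $r$ or $t$, and $r$ is always chosen after $\epsilon$.

**Lemma 1.** *Under Assumption 1, there is a $C^\infty$ loss $L$ that equals $L_0$ on a tube $\{|x|\le\text{const}\}$, is $2h_+$-smooth, and satisfies everywhere*

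$$\tfrac12h_-I\preceq\nabla_x^2L\preceq\tfrac32h_+I,\qquad \|\nabla_sL\|=O_\epsilon(|x|^2).$$

*In particular, its critical points are the global minimizers $(0,s)$, and $\|\nabla L\|^2\ge h_-L$.*

We run (1) on this $L$. Write $w_t=(x_t,s_t)$ and $p_t=(x'_t,s'_t)$, and set

$$a_t=\eta h(s'_t),\qquad q_t=q(s'_t),\qquad y_t=\frac{M_{q_t}x'_t}{ra_t},\qquad \hat y_t=\frac{y_t}{|y_t|},$$

with $\hat y_t=1$ if $y_t=0$. So $y_t$ is the rescaled ascent gradient across the valley.

### 3.2 Stale Perturbation as a Rotating Wave

Let $S$ be the forward shift on sequences, and define

$$D(\lambda)=(\lambda-1)(1-\mu/\lambda),\qquad P_a(\lambda)=\lambda^{\tau-1}(\lambda+\nu a)(D(\lambda)+a).$$

For each stale method, $P_a$ is a monic polynomial of degree $\tau+1$. Up to an error $O_\epsilon(r)$, the sequence $y$ obeys the frozen recursion

$$P_{aM_q}(S)\,y=-M_q^2\,\hat y,\tag{3}$$

where $P_{aM_q}$ is obtained by substituting the matrix $aM_q$ for $a$ (see Lemma 8).

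**Lemma 2.** *For each of (A), (M), (P), there are $a_*\in(0,1/4]$ and smooth functions $\phi(a)\in(0,\pi/2)$ and $k(a)>0$ on $[0,a_*]$ such that $\omega=\mathrm e^{i\phi}$ satisfies $P_a(\omega)=-k$. Hence $y_t=k^{-1}\omega^te_0$ solves (3) for $q=0$ and any $|e_0|=1$. In the rotating frame, the linearization at this solution has a simple eigenvalue $1$, and all other eigenvalues lie in the open unit disk.*

We call these solutions *positive waves*, and their conjugates *negative waves*. Their response to ellipticity is described by

$$
Z=\frac{\bar\omega^{\tau}D(\omega)}{D(\omega)+a},\qquad
v=\frac{2+a\,(\partial_aP_a)(\bar\omega)/k}{1+k/P_a(\bar\omega^3)},\qquad
\kappa=\operatorname{Im}\Big(v-\frac{a}{D(\bar\omega)+a}\Big).\tag{4}
$$

**Lemma 3.** *After decreasing $a_*$, these functions are smooth on $[0,a_*]$ and $Z\neq0$. For (A) and (P), $\kappa<0$ on $(0,a_*]$. For (M), $\kappa>0$ on $[0,a_*]$.*

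### 3.3 Drift Analysis

A trajectory is *locked* at time $t_0$ if $(y_{t_0-\tau},\dots,y_{t_0})$ is at distance less than $\delta_0$ from a segment of a wave with parameter $a_{t_0}$, and $\|s'_j-s'_{t_0}\|<\eta r^{3/2}$ for $t_0-\tau\le j\le t_0$. The constant $\delta_0>0$ depends only on the method and is fixed in Section A.3. Let $N=\lceil1/r\rceil$.

**Theorem 4.** *Consider (A), (M) or (P) under Assumptions 1–2. For every sufficiently small $\epsilon$ there is $r_0>0$ such that the following holds for all $r\le r_0$ and $\eta\le a_*/h_+$. If the trajectory is locked at time $t_0$, then for all $t\ge t_0$ we have $|x_t|=O(r)$ and*

$$
\frac{s_{t+N}-s_t}{N\eta r^2}=-\frac{|Z|^2}{2(1-\mu)}\big(\nabla h\pm2\kappa h\nabla\psi\big)(s_t)+O(\epsilon).\tag{5}
$$

*The sign is that of the wave, and $Z,\kappa$ are evaluated at $\eta h(s_t)$. The constants do not depend on $\eta$.*

The term containing $\psi$ is absent for SAM.

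**Lemma 5.** *Under Assumptions 1–2, fix $\epsilon$ and $\eta\le1/(4h_+)$. For small $r$, if SAM satisfies $|x_t|=O(r)$ for all $t\ge t_0$, then for these $t$*

$$\frac{s_{t+N}-s_t}{N\eta r^2}=-c_t\nabla h(s_t)+O_\epsilon(\sqrt r),\qquad \tfrac14\le c_t\le1.$$

*Here the error constant may depend on $\eta$.*

### 3.4 Divergence Analysis

We now take $m=1$ and

$$h(s)=h_+-\frac{h_+-h_-}{1+s^2},\qquad h_-=\frac{h_+}{K},\qquad \psi(s)=\ell s.\tag{6}$$

The origin is the unique flattest minimizer. Both nonzero Hessian eigenvalues increase with $|s|$, toward $K$ times their values at the origin.

**Theorem 6.** *Let $\beta,\eta>0$ and $K>1$. There are $h_+,\ell,\epsilon$ for which the loss $L$ built from (6) is $\beta$-smooth and has the following property. For every $R>0$ there are $r_0,c,C>0$ such that, for all $r\le r_0$ and under Assumption 2:*

*(a) For every $\|w_0\|\le R$ and every noise sequence, SAM satisfies $\limsup_t\|w_t\|\le C\sqrt r$.*

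*(b) Suppose the $\xi_t$ are independent and have Lebesgue densities. For every history with $\|p_{-1}\|,\|p_0\|\le R$, AsyncSAM with $\tau=1$ and SAMPa each satisfy, almost surely,*

$$|x_t|\le Cr\quad\text{and}\quad|s_t|\ge c\,\eta r^2t\qquad\text{for all large }t.\tag{7}$$

*(c) Without noise, both methods satisfy (7) for Lebesgue-almost every history with $\|p_{-1}\|,\|p_0\|\le\eta h_-r$.*

**Remark 1 (Role of noise).** The noise in (b) may be arbitrarily smaller than $r^3$. It serves only to avoid a null set of trajectories. Part (b) includes the natural initialization $p_{-1}=w_0$.

**Remark 2 (No implicit regularizer).** Take $h$ constant and $\psi(s)=s$. The loss is periodic in $s$, yet (5) moves a locked trajectory through infinitely many periods. Hence no function of the derivatives of $L$ at the minimizer, spectral or otherwise, can strictly decrease along this drift.

## 4 Evaluation of the Drift

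**Comparison of Methods** – Table 2 evaluates (4) for small $a=\eta h$. The calculations are in Section A.2. SAMPa's extrapolation does not cancel the thrust. To leading order, it multiplies it by $5/3$.

**Table 2.** Rotation angle per step and thrust coefficient.

| Method | $\phi(0)$ | $\kappa(a)$ |
|---|---|---|
| (A), $\tau=1$ | $\pi/3$ | $-\frac{3\sqrt3}{2}a+O(a^2)$ |
| (A), any $\tau$ | $\pi/(2\tau+1)$ | $-c_\tau a+O(a^2)$, with $c_\tau>0$ |
| (P) | $\pi/3$ | $-\frac{5\sqrt3}{2}a+O(a^2)$ |
| (M) | $\arccos\frac{1+\mu}{2}$ | $\frac{2\mu(2+\mu)\sin\phi(0)}{(1+\mu)(3+\mu)}+O(a)$ |

**Impact of Staleness and Momentum** – Without momentum, $\kappa$ is of order $\eta$, so the loss in Theorem 6 depends on $\eta$. With momentum, the thrust survives as $\eta\to0$.

**Corollary 7.** *Consider (A) with any $\tau\ge1$, or (M). For all $\beta,\eta>0$ and $K>1$, there is a $\beta$-smooth loss built from (6) for which Theorem 6(a) holds and the following is true. For all small $r$, the method satisfies (7) from a nonempty open set of histories, for every noise sequence allowed by Assumption 2. For (M), one loss and one threshold on $r$ give this divergence for all learning rates in $(0,\eta]$.*

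**Discussion on Gradient Stability** – Gradient descent on a $\beta$-smooth loss with $\eta\beta\le1/2$ changes the gradient by at most half its norm in one step. Consecutive gradients therefore have cosine similarity at least $\sqrt3/2$, above the level $0.8$ that motivates [1]. This property need not pass to AsyncSAM's own trajectory. On a locked trajectory of (A), the stale and current gradients eventually have cosine

$$\cos\tau\phi+O(\epsilon)=\sin\frac{\pi}{4\tau+2}+O(a+\epsilon).$$

For $\tau=1$ this is about $1/2$, however small the learning rate.

## 5 Conclusion

One stale step can replace SAM's oscillation by a stable rotation. The rotation responds to the turning of the Hessian eigenvectors, and this response can outweigh the preference for flatness. A theorem that transfers SAM's implicit bias to AsyncSAM or SAMPa therefore needs hypotheses beyond smoothness, the Polyak–Łojasiewicz inequality, accurate gradients, and small $\eta\beta$ and $r$.

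**Limitations and Future Work** – The example has two nearly equal eigenvalues and rapidly turning eigenvectors, and the ascent gradients are exact. We make no claim about how often this geometry occurs in neural networks. For $\tau\ge2$, and with momentum, we prove divergence only from an open set of histories.

## A Appendix

The proofs are arranged in five parts.

- Section A.1 constructs the loss and derives the rescaled recursion.
- Section A.2 proves the stability of the waves and the sign of $\kappa$.
- Section A.3 proves the drift formula.
- Section A.4 treats SAM.
- Section A.5 proves the divergence results.

### A.1 The Loss and the Rescaled Recursion

**Proof of Lemma 1.** Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\chi(x)=\chi_0(R_2^{-1}\log(|x|/R_1))$ and

$$L=\chi L_0+(1-\chi)\tfrac12h_+|x|^2.$$

Since $|x|\|\nabla\chi\|+|x|^2\|\nabla^2\chi\|=O(1/R_2)$, we have

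$$\nabla_x^2L=\chi hM_q+(1-\chi)h_+I+O(1/R_2),$$

uniformly in $R_1$. A large $R_2$ gives the stated bounds on this block. The other Hessian blocks are $O_\epsilon(R_1)$, so a small $R_1$ gives $2h_+$-smoothness. Also $\nabla_sL=\chi\nabla_sL_0$. The remaining claims follow from strong convexity in $x$. ∎

**Lemma 8.** *Consider (A), (M) or (P). Suppose that $y_{t-\tau},\dots,y_t$ are $O(1)$ and that $s'_{t-\tau},\dots,s'_t$ differ by $O_\epsilon(r)$. Put $a=a_t$, $M=M_{q_t}$ and*

$$z_t=aM^{-1}y_t+\nu a^2y_{t-1}+\hat y_{t-\tau}.$$

*Then, uniformly in $\eta\le1/h_+$, we have $s'_t-s_t=O_\epsilon(\eta r^2)$ and*

$$P_{aM}(S)y_{t-\tau}=-M^2\hat y_{t-\tau}+O_\epsilon(r),\tag{8}$$

$$D(S)s_t=-\eta r^2\Big(\tfrac12\langle z_t,Mz_t\rangle\nabla h+\frac{h}{2\epsilon^2}\operatorname{Im}(\bar q_tz_t^2)\nabla\psi+O_\epsilon(r)\Big).\tag{9}$$

**Proof.** All points involved lie in the tube where $L=L_0$. For $t-\tau\le j\le t$, we have $x'_j=ra(M^{-1}y_j+O_\epsilon(r))$, and (2) gives $u_j=(\hat y_j,0)+O_\epsilon(r)$. From $w_t=p_t+\nu\eta\nabla L(p_{t-1})$ we obtain the bound on $s'_t-s_t$ and

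$$x_t=ra\big(M^{-1}y_t+\nu ay_{t-1}+O_\epsilon(r)\big).$$

Thus $w_t+ru_{t-\tau}=(rz_t,s_t)+O_\epsilon(r^2)$. Substitution in (1) and (2) gives (9) and $D(S)x_t=-ra(Mz_t+O_\epsilon(r))$. Multiplying the latter by $M/(ra)$ gives (8). ∎

### A.2 The Waves

**Proof of Lemma 2.** For (A), put $n=2\tau+1$. Then

$$P_a(\mathrm e^{i\phi})=2i\sin(\phi/2)\,\mathrm e^{in\phi/2}+a\,\mathrm e^{i\tau\phi}.\tag{10}$$

At $a=0$ and $\phi=\pi/n$, this equals $-2\sin(\phi/2)$, and its imaginary part has nonzero $\phi$-derivative. The implicit function theorem gives $\phi(a)$ and $k(a)$.

For (M) and (P), we have $P_a(\lambda)+k=\lambda^2-\gamma\lambda+1$, and we set $2\cos\phi=\gamma$. Here $(\gamma,k)=(1+\mu-a,\,1-\mu)$ for (M), and $(\gamma,k)=(1-2a,\,1+a-a^2)$ for (P).

Substitute $y_t=k^{-1}\omega^t(1+f_t)$ in (3) with $q=0$. To first order, $P_a(\omega S)f=-k(f-\bar f)/2$. Together with its conjugate, this system has characteristic polynomial

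$$P_+P_-+\tfrac k2(P_++P_-),\qquad P_\pm=P_a(\omega^{\pm1}\lambda).\tag{11}$$

It always vanishes at $\lambda=1$. By continuity, it suffices to check the claim about the roots at $a=0$.

*Methods (A) and (P).* Since $\tau\phi=(\pi-\phi)/2$, the polynomial (11) is $\lambda^\tau F_1(\lambda)$, where

$$F_g(\lambda)=\lambda^\tau(\lambda^2-2\lambda\cos\phi+1)-g(1-\cos\phi)(\lambda+1).$$

The roots of $F_0$ are $0,\omega,\bar\omega$. The root at $\omega$ moves with $\lambda^{-1}\,d\lambda/dg=-\sin(\phi/2)<0$. So all roots are in the open disk for small $g>0$.

For $0<g\le1$, a root $\mathrm e^{i\theta}$ with $0\le\theta\le\pi$ would satisfy

$$\mathrm e^{in\theta/2}(\cos\theta-\cos\phi)=g(1-\cos\phi)\cos(\theta/2).$$

This fails at $\theta=\pi$. Otherwise the right side is positive, so $\theta=2j\phi$ for an integer $j$. If $j\ge1$, the left side has modulus at least

$$\cos\phi-\cos2\phi=(1-\cos\phi)(1+2\cos\phi)>1-\cos\phi,$$

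which is impossible. If $j=0$, then $g=1$.

Thus no root reaches the circle for $0<g<1$, and the only root of $F_1$ on the circle is $1$. It is simple because $F_1'(1)=n(1-\cos\phi)$.

*Method (M).* Put $c=\cos2\phi=\mu-(1-\mu^2)/2$. Using $P_\pm+k=(\lambda-1)(\omega^{\pm2}\lambda-1)$, we factor (11) as $(\lambda-1)F(\lambda)$, with

$$F(\lambda)=\lambda^3-(1+2c)\lambda^2+(1+2c-kc)\lambda-\mu.$$

By Jury's criterion, a real cubic $F=\lambda^3+b_2\lambda^2+b_1\lambda+b_0$ has all roots in the open disk if $F(1)>0>F(-1)$ and $|b_1-b_0b_2|<1-b_0^2$. Here

$$F(1)=k(1-c),\qquad F(-1)=-(3+\mu)(1+c),\qquad b_1-b_0b_2=k(1+c),\qquad 1-b_0^2=k(1+\mu).$$

All conditions hold because $-1<c<\mu$. ∎

**Proof of Lemma 3.** We have $D(\omega)\ne0$, and $D(\omega)+a\neq0$ because $P_a(\omega)\ne0$. Put $\Gamma=k/P_a(\bar\omega^3)$.

*Method (A).* Let $\vartheta=\pi/(2n)$. By (10), $\Gamma_0:=\Gamma(0)=\sin\vartheta/\sin3\vartheta>0$, so (4) is smooth near $a=0$. Moreover,

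$$\kappa=\operatorname{Im}\Big(\frac{2+a\bar\omega^\tau/k}{1+\Gamma}+\frac{a\bar\omega^\tau}{k}\Big).$$

Differentiating $\operatorname{Im}P_a(\omega)=0$ gives $\phi'(0)=\cot\vartheta/n$. Then (10) yields

$$\arg\Gamma=\arg P_a(\omega^3)=\tfrac a2(3\cot\vartheta-\cot3\vartheta)+O(a^2).$$

Also $\operatorname{Im}\bar\omega^\tau/k=-\frac12\cot\vartheta+O(a)$. Therefore $\kappa(0)=0$ and

$$\kappa'(0)=-\frac{\cot\vartheta}{2}\Big(1+\frac1{1+\Gamma_0}\Big)-\frac{\Gamma_0(3\cot\vartheta-\cot3\vartheta)}{(1+\Gamma_0)^2}<0.$$

For $\tau=1$, we have $\Gamma_0=1/2$ and $\kappa'(0)=-3\sqrt3/2$.

*Methods (M) and (P).* Here $P_0(\bar\omega^3)=(\bar\omega^3-1)(\bar\omega^3-\mu)\neq0$, and $P_a(\bar\omega^3)+k=-\bar\omega^3\gamma(4-\gamma^2)\ne0$. Hence (4) is smooth near $0$, and

$$\frac1{1+\Gamma}=1+\frac{k\omega^3}{\gamma(4-\gamma^2)},\qquad \operatorname{Im}\omega^3=(\gamma^2-1)\sin\phi.$$

For (M), setting $a=0$ gives the positive value in Table 2.

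For (P), the numerator of $v$ is $2-2ia\sin\phi/k$. The factor $1/(1+\Gamma)$ has real part $\frac23+O(a)$ and imaginary part $-\frac43a\sin\phi+O(a^2)$. Finally, $-a/(D(\bar\omega)+a)=a\bar\omega+O(a^2)$. Thus

$$\kappa=-\big(\tfrac83+\tfrac43+1\big)a\sin\phi+O(a^2)=-\tfrac{5\sqrt3}{2}a+O(a^2).\qquad∎$$

### A.3 Proof of Theorem 4

Conjugating $x$ exchanges the two kinds of wave and replaces $\psi$ by $-\psi$. We therefore treat only positive waves.

**Step 1: An approximate solution.** Fix $a$ and $q$ with $|q|=\epsilon$. Let $e_t=\omega^te_0$ with $|e_0|=1$, and consider

$$y_t=k^{-1}\big(e_t+A_1q\bar e_t+A_3\bar qe_t^3\big),\qquad A_1=v+2+\frac ak(\partial_aP_a)(\bar\omega),\qquad A_3=\frac{k\bar v}{P_a(\omega^3)}.\tag{12}$$

The definition of $v$ says that $A_1-\bar A_3=2v$. Normalizing (12) therefore gives

$$\hat y_t=e_t+vq\bar e_t-\bar v\bar qe_t^3+O(\epsilon^2).$$

With $Qx=q\bar x$, we have $P_{aM_q}=P_a+a(\partial_aP_a)Q+O(\epsilon^2)$ and $M_q^2=I+2Q+O(\epsilon^2)$. On both sides of (3), the coefficients of $e_t$, $q\bar e_t$ and $\bar qe_t^3$ are $-1$, $-(v+2)$ and $\bar v$. So (12) solves (3) up to $O(\epsilon^2)$.

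The corresponding sequence $z$ of Lemma 8 satisfies

$$(D(S)+aM_q)z=D(S)S^{-\tau}\hat y+O(\epsilon^2).$$

Matching coefficients gives

$$z_t=Ze_t+\bar Z\Big(v-\frac a{D(\bar\omega)+a}\Big)q\bar e_t+Z_3\bar qe_t^3+O(\epsilon^2),$$

where $Z_3$ is a smooth function of $a$. Consequently,

$$
\begin{aligned}
\langle z_t,M_qz_t\rangle&=|Z|^2+O(\epsilon),\\
\operatorname{Im}(\bar qz_t^2)&=2|Z|^2\kappa\epsilon^2+\operatorname{Im}\big(\bar qZ^2e_t^2+2ZZ_3\bar q^2e_t^4\big)+O(\epsilon^3).
\end{aligned}\tag{13}
$$

**Step 2: Tracking.** Let $Y_t=(y_{t-\tau},\dots,y_t)$. Let $\mathcal F_{a,q}$ be the map on such windows defined by (3), and let $W_{a,q}(e)$ be the window of (12) with $e_t=e$. The map $\mathcal F$ is smooth near the waves, and Step 1 gives

$$\mathcal F_{a,q}(W_{a,q}(e))=W_{a,q}(\omega e)+O(\epsilon^2).$$

The eigenvalue $1$ in Lemma 2 corresponds to the tangent $iW_{a,0}(e)$. By compactness of $[0,a_*]$, there is $n_0$ such that, for every $\Delta$,

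$$\mathrm d\mathcal F_{a,0}^{\,n_0}(W_{a,0}(e))\,\Delta=ib\,W_{a,0}(\omega^{n_0}e)+\Delta',\qquad b\in\mathbb R,\quad|b|\le C\|\Delta\|,\quad\|\Delta'\|\le\tfrac14\|\Delta\|.$$

Suppose that the true trajectory has $Y_t=W_{a_t,q_t}(e)+\Delta$ with $\Delta$ small. Put $e'=\omega^{n_0}\exp(ib)\,e$. Taylor's formula and (8) give

$$\|Y_{t+n_0}-W_{a_{t+n_0},q_{t+n_0}}(e')\|\le\tfrac14\|\Delta\|+C(\|\Delta\|^2+\epsilon\|\Delta\|+\epsilon^2)+O_\epsilon(r),$$

with $C$ depending only on the method. Choose $\delta_0$, then $\epsilon$, then $r$ small enough that the right side is at most $\frac12\|\Delta\|+2C\epsilon^2\le2\delta_0$ whenever $\|\Delta\|\le2\delta_0$.

While $Y_t$ is bounded, (9) keeps the increments of $s$ of size $O(\eta r^{3/2})$. So Lemma 8 applies inductively from time $t_0$ on, and $|x_t|=O(r)$.

After $O(\log(1/\epsilon))$ steps, there are therefore unit complex numbers $e_t$ with

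$$Y_t=W_{a_t,q_t}(e_t)+O(\epsilon^2),\qquad e_{t+1}=\omega(a_t)e_t+O(\epsilon^2).$$

The first estimate extends to times between multiples of $n_0$ because $\mathcal F$ is Lipschitz near the waves. The second follows because $W$ is uniformly bi-Lipschitz in $e$. In particular, (13) holds along the true trajectory.

**Step 3: Averaging.** By (9), $s$ moves by $O_\epsilon(\eta r)$ in $N$ steps. Over such a block we may freeze $a,q,h,\nabla h,\nabla\psi$ at a cost $O_\epsilon(r)$. The transient in Step 2 also contributes only $O_\epsilon(r)$ to a block average.

For $j=2,4$, telescoping over the block gives

$$(\omega^j-1)\sum_te_t^j=O(1+N\epsilon^2).$$

Since $0<\phi<\pi/2$, the averages of $e_t^2$ and $e_t^4$ are $O(\epsilon^2)$. By (13), the average of $\operatorname{Im}(\bar q_tz_t^2)$ is $2|Z|^2\kappa\epsilon^2+O(\epsilon^3)$.

Now sum (9) over the block. Its left side becomes $(1-\mu)(s_{t+N}-s_t)+O(\eta r^{3/2})$. Dividing by $(1-\mu)N\eta r^2$ proves (5). ∎

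### A.4 Proof of Lemma 5

Put $X_t=x_t/r$, $A=\eta h(s_t)M_{q(s_t)}$ and $B=2I-A$. Let $n_t=AX_t/|AX_t|$, with $n_t=1$ if $X_t=0$. As in Lemma 8,

$$d_t:=X_t+X_{t+1}=BX_t-An_t+O_\epsilon(r),$$

and (9) holds with $\mu=0$ and $z_t=X_t+n_t$.

Following [3], use the even function $J(X)=\frac12\langle X,BX\rangle-|AX|$. Since $|A(X_t-d_t)|\ge|AX_t|-\langle An_t,d_t\rangle$,

$$
\begin{aligned}
J(X_{t+1})=J(X_t-d_t)&\le J(X_t)-\langle BX_t-An_t,d_t\rangle+\tfrac12\langle d_t,Bd_t\rangle\\
&=J(X_t)-\tfrac12\langle d_t,Ad_t\rangle+O_\epsilon(r).
\end{aligned}
$$

Updating $A$ changes $J$ by $O_\epsilon(r^2)$, and $J$ is bounded along the trajectory. Summing over $N$ steps and applying Cauchy–Schwarz shows that $|d_t|$ has block average $O_\epsilon(\sqrt r)$.

Up to errors $O_\epsilon(|d_t|+r)$, we have $X_t=B^{-1}An_t$ and $z_t=2B^{-1}n_t$. Because $AX_t$ is parallel to $n_t$,

$$\det(n_t,\,A^2B^{-1}n_t)=O_\epsilon(|d_t|+r).$$

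The two eigenvalues of $A^2B^{-1}$ are separated, uniformly in $s$. So the product of the coordinates of $n_t$ in the eigenbasis is $O_\epsilon(|d_t|+r)$, and the same holds for $z_t$. Up to sign, $\operatorname{Im}(\bar q_tz_t^2)$ is $2\epsilon$ times the latter product. Its block average is therefore $O_\epsilon(\sqrt r)$.

Finally, $\frac12\langle2B^{-1}n_t,M_q\,2B^{-1}n_t\rangle\in[0.45,0.75]$, since $\epsilon\le1/10$ and $\eta h\le1/4$. Averaging (9) proves the lemma. ∎

### A.5 Proofs of Theorem 6 and Corollary 7

For $\tau=1$ and $\mu=a=q=0$, recursion (3) reads $y_{t+1}=y_t-\hat y_{t-1}$. Write

$$y_t=\rho_t\mathrm e^{i\alpha_t},\qquad\theta_t=\alpha_t-\alpha_{t-1},\qquad\zeta_t=\rho_t\mathrm e^{i\theta_t}.$$

Then this recursion is the case $E_t=0$ of

$$\zeta_{t+1}=\rho_t-\mathrm e^{-i\theta_t}+E_t.\tag{14}$$

Any angle is allowed when $\rho_t=0$.

**Lemma 9.** *(i) There are absolute constants $\delta_1>0$, $C_1\ge1$ and $\varrho\in(0,1)$ with the following property. If a solution of (14) has $\rho\le13$, $|\sin\theta|\le\delta_1$ and $|E|\le\delta_1$ at times $j,\dots,t$, then $\rho_{j+1}\cdots\rho_t\le C_1\varrho^{t-j}$.*

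*(ii) If $E\equiv0$ and $\sin\theta_0\ne0$, then $\mathrm e^{i\pi/3}$ or $\mathrm e^{-i\pi/3}$ is a limit point of $(\zeta_t)$.*

**Proof.** (i) First let $E\equiv0$ and $\sin\theta\equiv0$. A product containing a zero satisfies any bound, so assume $\zeta_t\neq0$ for $t\geq 1$. Then $\zeta_{t+1}=|\zeta_t|-\operatorname{sign}\zeta_t$, and the sequence enters $(0,1)$ within 15 steps.

From $b\in(0,1)$, it moves to $b-1$, then $2-b$, then $1-b\in(0,1)$. Since $b(1-b)(2-b)\le1/2$, there is an absolute $N_0$ with $\rho_1\cdots\rho_{N_0}\le1/4$.

Relation (14) is closed in the variables $(\rho,\theta,E)$. By compactness, for small $\delta_1$ the product over any $N_0$ steps satisfying the hypotheses is at most $1/3$. Take $\varrho=3^{-1/N_0}$ and $C_1=3\cdot13^{N_0}$.

(ii) By symmetry, assume $\sin\theta_0>0$. We have

$$\operatorname{Im}\zeta_{t+1}=\sin\theta_t,\qquad\operatorname{Re}\zeta_{t+1}=\rho_t-\cos\theta_t,\qquad\rho_{t+1}^2=\rho_t^2-2\operatorname{Re}\zeta_t+1.\tag{15}$$

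So $\zeta_t$ lies in the open upper half-plane for $t\ge1$, where the map is continuous. Also $\operatorname{Im}\zeta_t\le1$ and $\operatorname{Re}\zeta_t\ge-1$. Hence $\rho_t\ge2$ forces $\operatorname{Re}\zeta_t\ge\sqrt3$ and $\rho_{t+1}^2\le\rho_t^2-2$. As $\rho_{t+1}\le\rho_t+1$, eventually $\rho_t\le3$.

Using $y_{t+3}=y_t-\hat y_{t-1}-\hat y_t-\hat y_{t+1}$, we get

$$0\le\Lambda_t:=\rho_{t+3}+\langle y_{t+3},\hat y_t\rangle=\rho_{t+3}+\rho_t-1-\cos\theta_t-\cos\theta_{t+1}.$$

By (15), $2\rho_t-2\cos\theta_t-1=\rho_{t+1}^2-\rho_{t+2}^2$. So the partial sums of $\Lambda_t$ are bounded, and $\Lambda_t\to0$.

Since $\sin\theta_{t+1}=\sin\theta_t/\rho_{t+1}$, part (i) rules out $\sin\theta_t\to0$. Thus $(\zeta_t)$ has a limit point in the open upper half-plane. The orbit of this point consists of limit points and has $\Lambda\equiv0$.

On that orbit, $\hat y_{t+3}=-\hat y_t$. From $t=2$ on, both $\theta_t$ and $\rho_t=\sin\theta_{t-1}/\sin\theta_t$ are therefore 3-periodic, so $y_{t+3}=-y_t$. This gives

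$$2\rho_t=\mathrm e^{-i\theta_t}+1+\mathrm e^{i\theta_{t+1}}.$$

Taking imaginary parts shows that $\sin\theta_{t+1}=\sin\theta_t$, so $\rho_{t+1}=1$. By (15), $\zeta_t=\mathrm e^{i\pi/3}$ on this orbit for $t\ge3$. ∎

**Proof of Theorem 6.** Let $a_0\le1/100$ be an absolute constant, fixed in Step 4 and smaller than $a_*$ for both methods. Set $h_+=\min\{\beta/2,a_0/\eta\}$. By Lemma 3, we can choose $\ell$ so that

$$2|\kappa(\eta h(s))|\,h(s)\,\ell\ge1+\sup|h'|\qquad\text{for all }s.\tag{16}$$

For small $\epsilon$, the right side of (5) then has a fixed sign and is bounded away from zero. **Every trajectory that becomes locked therefore satisfies (7).** Below, constants in $O(\cdot)$ may depend on $\eta$.

**Step 1: Entering a bounded region.** For SAM and both stale methods, Lemma 1 gives, for small $r$,

$$|x_{t+1}|\le(1-\eta h_-/2)|x_t|+3\eta h_+r,\qquad|x'_t|\le|x_t|+\tfrac12|x'_{t-1}|.$$

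Hence $|x_t|\le(1-\eta h_-/2)^t|x_0|+6Kr$. After a number of steps logarithmic in $1/r$, both $x_t$ and $x'_t$ stay $O(r)$. Since $\|\nabla_sL\|=O_\epsilon(|x|^2)$, the distance travelled by $s$ in those steps is bounded independently of $r$.

On bounded sets, $h'(s)/s$ is bounded below by a positive constant. By Lemma 5, each block of SAM moves $s$ by $O_\epsilon(r)$, and it reduces $|s|$ by a definite amount unless $|s|$ is at most a constant times $\sqrt r$. This proves (a).

For the stale methods, we now have $y_t=O(1)$ and need an absolute bound. Put $X_t=y_t+\nu a_ty_{t-1}$ and $d_t=y_t-y_{t-1}$. Equation (8) gives

$$X_{t+1}=(1-a_t)X_t-\hat y_{t-1}+O(\epsilon).$$

For small $\epsilon$ and $r$, the following three bounds are reached in turn and then preserved.

- We get $a_t|X_t|\le1.5$, because $a_{t+1}|X_{t+1}|\le(1-a_t)a_t|X_t|+1.1a_t$.
- We get $|d_t|\le3$, because now $|X_{t+1}-X_t|\le2.6$, and so $|d_{t+1}|\le2.7+|d_t|/100$.
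- We get $|X_t|\le10$. Indeed, $X_t=(1+\nu a_t)y_{t-1}+d_t$ gives $\langle X_t,\hat y_{t-1}\rangle\ge|X_t|-6$. Hence $|X_{t+1}|^2\le|X_t|^2-2$ if $|X_t|\ge8$, and $|X_{t+1}|\le10$ otherwise.

Consequently $\rho_t=|y_t|\le13$ for all $t\ge T$, where $T$ does not depend on the noise sequence. For the histories in (c), all three bounds hold at time $0$, so $\rho_t\le13$ from the start.

**Step 2: A small $C^1$ perturbation.** Put $\sigma_t=s'_t/\epsilon^2$, and use $(\rho_j,\alpha_j,\sigma_j)$ for $j=t-1,t$ as the state. By (2), $u_j$ is the normalization of $(\mathrm e^{i\alpha_j},\,r\rho_jU(\alpha_j,s'_j))$ for a smooth function $U$ with bounded derivatives.

Thus $(y_{t+1},\sigma_{t+1})$ is smooth in the state, $r$ and $\xi_t/r^3$, including at $\rho_j=0$ and $r=0$. At $r=0$, with $M=M_{q_t}$, it is given by

$$y_{t+1}=\big(I-(1+\nu)a_tM\big)y_t+\nu\frac{a_{t-1}^2}{a_t}M(I-a_tM)y_{t-1}-M^2\mathrm e^{i\alpha_{t-1}},\qquad\sigma_{t+1}=\sigma_t.$$

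The $\sigma$-derivatives of $q$ and $a$ are $O(\epsilon)$, and $a_{t-1}/a_t\le2$ along our trajectories. So the true dynamics satisfy (14), where $E_t$, $\sigma_{t+1}-\sigma_t$ and their first derivatives in the state are bounded by

$$\epsilon_1:=C_0a_0+O(\epsilon)+O_\epsilon(r).$$

The constant $C_0$ is absolute. Choosing $a_0$, $\epsilon$ and $r$ in this order makes $\epsilon_1$ as small as we wish.

**Step 3: Almost no trajectory stays nearly collinear.** Relabel time, fix $p_0$ and $\xi_1,\xi_2,\dots$, and let $p_1$ range over a ball $\mathcal B$ for which the bounds of Steps 1–2 hold thereafter. We claim that, for a small absolute $\delta\le\delta_1$ and $\epsilon_1\le\delta$, almost every $p_1\in\mathcal B$ leads to $|\sin\theta_t|>\delta$ at some time.

Restrict $p_1$ to a segment of $\mathcal B$ on which $s'_1$ and $\operatorname{Re}\zeta_1\ne0$ are fixed. Parametrize it by $\operatorname{Im}\zeta_1$, and let dots denote derivatives in this parameter. Let $I_t$ be the set of parameters with $\rho_j>0$ and $|\sin\theta_j|\le\delta$ for $1\le j\le t$. On $I_t$, put

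$$b_t=|\dot\theta_t|,\qquad G_t=\max_{0\le j\le t}\big(|\dot\rho_j|+|\dot\alpha_j|+|\dot\sigma_j|\big).$$

Then $b_t\le2G_t$. From $\dot\zeta_1=i$ we get $b_1\ge1/14$ and $G_1\le2b_1$. In this step $C$ denotes an absolute constant. Differentiating (14) gives, on $I_t$,

$$\big|\dot\zeta_{t+1}-\dot\rho_t-i\operatorname{sign}(\cos\theta_t)\,\dot\theta_t\big|\le C\delta G_t.\tag{17}$$

On $I_{t+1}$ we also have $\dot\zeta_{t+1}=(\dot\rho_{t+1}+i\rho_{t+1}\dot\theta_{t+1})\mathrm e^{i\theta_{t+1}}$, and hence

$$\rho_{t+1}b_{t+1}\ge b_t-C\delta G_t,\qquad G_{t+1}\le(1+C\delta)G_t+b_{t+1}.\tag{18}$$

Set $C_2=2C_1/(1-\sqrt\varrho)$. Take $\delta$ small enough that $CC_2\delta\le1/2$ and $(1+C\delta)/(1-CC_2\delta)\le\varrho^{-1/2}$. We show by induction that $G_t\le C_2b_t$.

If this holds before time $t$, then (18) and Lemma 9(i) give

$$(1+C\delta)^{t-j}b_j\le C_1\varrho^{(t-j)/2}b_t\qquad(1\le j\le t).\tag{19}$$

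Therefore $G_t\le2\sum_{j=1}^t(1+C\delta)^{t-j}b_j\le C_2b_t$, which completes the induction. Taking $j=1$ in (19) shows that $b_t\to\infty$, uniformly on $I_t$.

Next we show that every $I_t$ is an interval, possibly empty. This is clear for $t=1$. If $I_t$ is an interval, then on it (17) gives

$$|\operatorname{Im}\dot\zeta_{t+1}|\ge b_t/2,\qquad|\operatorname{Re}\dot\zeta_{t+1}|\le2C_2b_t.$$

Put $\delta'=\delta/\sqrt{1-\delta^2}$, and require also $4C_2\delta'<1$. The two functions

$$f_\pm=\operatorname{Im}\zeta_{t+1}\pm\delta'\operatorname{Re}\zeta_{t+1}$$

are then strictly monotone on $I_t$, in the same direction. So the set $\{\min f_\pm\le0\le\max f_\pm\}$ is an interval. If $\zeta_{t+1}$ has no zero on $I_t$, this set is $I_{t+1}$. Otherwise it consists of that single zero, and $I_{t+1}$ is empty.

On the interval $I_t$, the angle $\theta_t$ is monotone and confined to an arc of length $2\arcsin\delta$. Since $b_t\to\infty$, the length of $I_t$ tends to zero. So at most one parameter lies in all $I_t$, and at most countably many leave through $\zeta_t=0$. Fubini's theorem proves the claim.

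**Step 4: Locking.** Consider the compact set $\{0\le\rho\le13,\ |\sin\theta|\ge\delta\}$. From each of its points, the orbit of (14) with $E\equiv0$ enters an open half-plane in one step and stays there. By Lemma 9(ii), it comes arbitrarily close to one of the fixed points $\mathrm e^{\pm i\pi/3}$. So at some later time, $(y_{t-1},y_t)$ is within $\delta_0/4$ of a wave with $a=0$.

By continuity and a finite covering, there is an absolute threshold on $\epsilon_1$ below which every perturbed orbit from this set comes within $\delta_0/2$ of such a wave. We now fix $a_0$ so that $C_0a_0$ is below half this threshold and below $\delta/2$, and so that the wave segments for $a\le a_0$ are within $\delta_0/4$ of those for $a=0$. The increments of $s'$ are $O_\epsilon(r^2)$. Hence, for small $\epsilon$ and $r$, every trajectory that reaches $|\sin\theta_t|>\delta$ becomes locked.

**Step 5: Conclusion.** For (b), condition on all the noise except $\xi_T$. Then $p_{T+1}$ has a density on a ball of radius $\eta r^3$. Every point of this ball comes from a noise sequence allowed by Assumption 2, so Steps 3–4 apply. The trajectory almost surely becomes locked.

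For (c), fix $p_{-1}$ and apply Steps 3–4 to the ball $\|p_0\|\le\eta h_-r$. Then integrate over $p_{-1}$. ∎

**Proof of Corollary 7.** Take $h_+=\min\{\beta/2,a_*/\eta\}$ and choose $\ell$ as in (16). The proof of Theorem 6(a) is unchanged. The histories that are locked at time $0$ form an open set. It is nonempty, because we may set every $s'_j=0$ and place $y$ on a wave. Theorem 4 gives (7) for all these histories.

For (M), choose $\ell$ using $\min_{[0,a_*]}\kappa>0$. Then (16) holds for every smaller learning rate, and the thresholds and constants in Theorem 4 do not depend on the learning rate. ∎
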